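# Density-on-density regression: A short proof of the rate of the Bayes Nadaraya–Watson estimator

Claude

*Autonomous unpublished manuscript*

**Abstract.** Ferraty and Shang (2025) gave a pointwise rate of convergence for a kernel regression estimator built from a $\rho$-mixing time series of densities, each observed only through a sample. We derive their theorem from one pathwise inequality and one elementary variance bound. The shorter argument also gives a sharper result. For a series of length $N$ with mixing exponent $a$, the effective sample size $N^{a/(1+a)}$ becomes $N$, and the term due to density estimation is absorbed by the bias. A finite-sample bound follows from the same inequalities.

## 1 Introduction

Kernel smoothing is a basic tool of functional data analysis, and its accuracy is governed by the small ball probabilities of the predictor (Ferraty and Vieu, 2006). For functional responses and dependent observations, rates were obtained by Ferraty et al. (2012) under $\beta$-mixing and by Lian (2012) under an approximability condition.

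When the functions are probability density functions (PDFs), they usually have to be estimated first. For independent PDFs, Póczos et al. (2013) studied the resulting two-stage smoother with a scalar response, by comparing it with the smoother based on the true PDFs. Oliva et al. (2013) allowed the response to be a distribution too. Jeon and Van Bever (2022) treated additive models with imperfectly observed Euclidean predictors and Hilbert-valued responses.

Ferraty and Shang (2025), hereafter FS, combined serial dependence with estimated PDFs. The only proof of their main theorem known to us is the original one. It centres the numerator and denominator of the estimator at their expectations, and then splits both the variance and the bias into three parts. It also tunes a cut-off between short and long lags, transfers stationarity and mixing to the observed samples, and compares two small ball probabilities from above and below.

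In this paper, we subtract the target *before* taking any expectation. The smoothing bias and both density estimation errors are then controlled by one pathwise inequality. Serial dependence matters only for the sum of the weights and the weighted sum of the model errors, and a single variance bound covers both. The two variances are bounded in terms of the expected total weight, so a lower bound on that quantity finishes the proof. We need no lag cut-off, no mixing theorem for the samples, no upper small ball bound and no comparison with a smoother based on the true PDFs.

The individual tools are not new. Bounding the bias of a local average pathwise is classical; see Lian (2012) and Póczos et al. (2013). Summing covariances is the standard use of $\rho$-mixing, a condition surveyed by Bradley (2005). Two devices come from FS and are proved again here: computing covariances by conditioning on the PDFs, and shrinking the ball by $\delta_N^{1-b}$.

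Section 2 gives the framework and the main result, Section 3 gives a finite-sample version, and Section 4 concludes. The whole proof of the main result is in Appendices A, B.1 and B.2. Appendix C treats PDFs without a common lower bound.

## 2 Density-on-density regression

### 2.1 The Bayes Hilbert space

Let $I$ be a compact interval of length $|I|$, and let $\mathcal H$ be the separable Hilbert space of square-integrable functions on $I$ with integral zero. The centred log-ratio transformation
$$
\operatorname{clr}(g)=\ln g-|I|^{-1}\int_I\ln g
$$
turns the Bayes operations $\oplus,\ominus,\odot$ and the norm $\|\cdot\|_{\mathcal B}$ into the usual operations and norm of $\mathcal H$ (Egozcue et al., 2006). We identify each PDF with its transform and use ordinary vector notation, so that $\|g-g'\|$ means $\|g\ominus g'\|_{\mathcal B}$.

As in FS, $\mathcal B_2(I)$ consists of the bounded PDFs on $I$ with values in $(c,\infty)$, where $c>0$. We take $c$ to be a fixed constant, as FS do in their Appendix B.3, and perform vector operations in $\mathcal H$. Their definition can also be read as letting $c$ vary with the PDF. Appendix C shows that our proof is unchanged in that case, under a moment bound that their proof also uses and that cannot simply be dropped.

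### 2.2 Model, estimator, and dependence structure

Let $\{f_t\}_{t\in\mathbb Z}$ take values in $\mathcal B_2(I)$ and satisfy
$$
f_{t+1}=m(f_t)+\epsilon_t,\qquad \mathrm E(\epsilon_t\mid f_t)=0, \tag{1}
$$
where $m$ maps $\mathcal B_2(I)$ into itself. For $t=1,\dots,N+1$, one observes $\boldsymbol X_t=(X_{t,1},\dots,X_{t,n})$, with $n=n_N$, and computes an estimate $\widehat f_t$ of $f_t$. This may be any measurable $\mathcal H$-valued function of $\boldsymbol X_t$, and the rule may depend on $t$ and $N$.

Fix $f\in\mathcal B_2(I)$, a kernel $K$ and a bandwidth $h=h_N$. The Bayes Nadaraya–Watson estimator is
$$
\widehat m_N(f)=\frac1S\sum_{t=1}^NW_t\,\widehat f_{t+1},\qquad W_t=K\big(h^{-1}\|\widehat f_t-f\|\big),\qquad S=\sum_{t=1}^NW_t,
$$
with an arbitrary value when $S=0$.

For $k\ge0$, let $\rho(k)$ be the supremum of $|\mathrm{Corr}(U,V)|$ over square-integrable real functions $U$ of $\{f_t:t\le0\}$ and $V$ of $\{f_t:t\ge k\}$. We keep the numbering of the hypotheses in FS.

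- **(H1)** The process $\{f_t\}$ is stationary and $\rho$-mixing. Given $\mathcal F=\sigma(f_t:t\in\mathbb Z)$, the $X_{t,i}$ are independent and $X_{t,i}$ has PDF $f_t$.
- **(H2)** The operator $m$ is Lipschitz with a constant less than $1$.
- **(H3)** For some $a>1$, $\rho(k)=O(k^{-a})$.

By (H3), the constant $R=1+2\sum_{k\ge0}\rho(k)$ is finite. Mixing enters only through the following bound, proved in Appendix A.

**Proposition 1.** *Assume (H1) and (H3), and let $K$ be bounded. Let $Z_t=W_t\xi_t$ be square integrable, where $\xi_t$ is a real or $\mathcal H$-valued measurable function of $(f_t,f_{t+1})$. Then*
$$
\mathrm E\Big\|\sum_{t=1}^N(Z_t-\mathrm EZ_t)\Big\|^2\le R\sum_{t=1}^N\mathrm E\|Z_t\|^2 .
$$

### 2.3 Asymptotic properties

Write $e_t=\|\widehat f_t-f_t\|$ and $\pi(h)=P(\|f_1-f\|<h)$. Since the result is pointwise, we impose the small ball conditions at the target $f$ only.

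- **(H4)** For a positive sequence $\delta_N\to0$, $\max_{t\le N+1}\mathrm Ee_t^2=O(\delta_N^2)$.
- **(H5)** We have $\pi(h)>0$, and $\pi(h+r_N)\asymp\pi(h)$ whenever $r_N=o(h)$.
- **(H6)** We have $h\to0$ and $N^{a/(1+a)}\pi(h)\to\infty$. For some $b\in(1/3,1)$, $\delta_N^{2b}=o(\pi(h))$ and $\delta_N^{1-b}=o(h)$.
- **(H7)** The kernel $K$ vanishes outside $[0,1]$, and is positive and Lipschitz on $[0,1]$.

Rescaling $K$ does not change the estimator. By (H7), we may therefore assume that
$$
\kappa\,1_{[0,1]}\le K\le1_{[0,1]}\quad\text{for some }\kappa>0. \tag{2}
$$

**Theorem 1.** *Under (H1)–(H7),*
$$
\|\widehat m_N(f)-m(f)\|\le2h+O_P\big(\{N\pi(h)\}^{-1/2}\big). \tag{3}
$$
*In particular,*
$$
\|\widehat m_N(f)\ominus m(f)\|_{\mathcal B}=O(h)+O\big(\delta_N\,\pi(h)^{-1/2}\big)+O_P\big(\{N^{a/(1+a)}\pi(h)\}^{-1/2}\big). \tag{4}
$$

Statement (4) is Theorem 1 of FS. The stochastic term in (3) is smaller by the factor $N^{-1/(2+2a)}$ and has the order familiar from independent data. The proof is in Appendix B.

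**Remark 1.** In their Theorem 2(ii), FS remove the middle term of (4) for a kernel density estimator under two further hypotheses. By (3), this term can be removed for every estimator satisfying the present hypotheses.

## 3 Finite-sample properties

The inequalities behind Theorem 1 have explicit constants. For $0<r<h$, set
$$
\sigma^2=4\{1+|I|(\ln c)^2\},\qquad \Delta^2=\max_{t\le N+1}\mathrm Ee_t^2,\qquad p=\kappa\{\pi(h-r)-\Delta^2/r^2\}. \tag{5}
$$

**Proposition 2.** *Assume (H1)–(H3) and (2), and let $\alpha\in(0,1)$. If $Np\ge12R/\alpha$, then with probability at least $1-\alpha$,*
$$
\|\widehat m_N(f)-m(f)\|\le h+\sqrt{\frac{12}{\alpha p}}\left(2\Delta+\sigma\sqrt{\frac RN}\right).
$$

No regularity of the small ball probability is required. The proof is in Appendix B.3.

## 4 Conclusion

The rate of the Bayes Nadaraya–Watson estimator follows from a pathwise bound, a sum of covariances and Chebyshev's inequality. Summable $\rho$-mixing affects the bound only through the constant $R$. Two questions are left open here: uniformity in $f$, and the rate at the random point $\widehat f_{N+1}$ used for forecasting.

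## Appendix A. Proof of Proposition 1

By Parseval's identity, it suffices to treat real $\xi_t$ and then sum over coordinates. By (H1), $w_t=\mathrm E(W_t\mid\mathcal F)$ is a function of $f_t$, and the $W_t$ are independent given $\mathcal F$. Hence $\mathrm E(Z_t\mid\mathcal F)=w_t\xi_t$ and, for $s<t$,
$$
\mathrm{Cov}(Z_s,Z_t)=\mathrm{Cov}(w_s\xi_s,\,w_t\xi_t).
$$
The two variables on the right are functions of $(f_s,f_{s+1})$ and $(f_t,f_{t+1})$. Conditional expectation does not increase second moments, so stationarity and the definition of $\rho$ give
$$
2\,|\mathrm{Cov}(Z_s,Z_t)|\le2\rho(t-s-1)\sqrt{\mathrm EZ_s^2\,\mathrm EZ_t^2}\le\rho(t-s-1)\,(\mathrm EZ_s^2+\mathrm EZ_t^2).
$$
Sum over $s<t$ and add the variances. Each $\mathrm EZ_t^2$ receives a coefficient of at most $1+2\sum_{k\ge0}\rho(k)=R$. ∎

## Appendix B. Proofs of the main results

### B.1 Preliminaries

For $x>c$, we have $(\ln x)^2\le(\ln c)^2+x$, as one sees by treating $x\le1$ and $x>1$ separately. Every $g\in\mathcal B_2(I)$ thus satisfies $\|g\|^2\le\int_I(\ln g)^2\le\sigma^2/4$, with $\sigma$ as in (5). Therefore $\|\epsilon_t\|\le\|f_{t+1}\|+\|m(f_t)\|\le\sigma$. Since $0\le W_t\le1$,
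$$
\mathrm E\big(W_t^2\|\epsilon_t\|^2\big)\le\sigma^2\,\mathrm EW_t,\qquad t=1,\dots,N. \tag{6}
$$
This is the only use of the constant $c$.

### B.2 Proof of Theorem 1

Set $M=\sum_{t=1}^NW_t\epsilon_t$, $D=\sum_{t=1}^{N+1}e_t^2$ and $\mu=\mathrm ES$.

*A pathwise bound.* If $W_t>0$, then $\|f_t-f\|\le h+e_t$. By (1) and (H2), it follows that
$$
\|\widehat f_{t+1}-m(f)-\epsilon_t\|\le e_{t+1}+\|m(f_t)-m(f)\|\le h+e_t+e_{t+1}. \tag{7}
$$
Since $\sum_tW_t^2\le S$, the Cauchy–Schwarz inequality gives $\sum_tW_t(e_t+e_{t+1})\le2\sqrt{SD}$. Averaging (7) with weights $W_t/S$, we obtain, whenever $S>0$,
$$
\|\widehat m_N(f)-m(f)\|\le h+2\sqrt{D/S}+\|M\|/S. \tag{8}
$$

*Second moments.* As $w_t=\mathrm E(W_t\mid\mathcal F)$ is a function of $f_t$, (1) gives $\mathrm E(W_t\epsilon_t)=\mathrm E(w_t\epsilon_t)=0$. Proposition 1 with $\xi_t=1$, and then with $\xi_t=\epsilon_t$ and (6), yields
$$
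\mathrm{Var}(S)\le R\mu,\qquad \mathrm E\|M\|^2\le R\sigma^2\mu. \tag{9}
$$

*The expected weight.* Let $0<r<h$. If $\|f_t-f\|<h-r$ and $e_t\le r$, then $W_t\ge\kappa$. By Markov's inequality,
$$
\mathrm EW_t\ge\kappa\{\pi(h-r)-r^{-2}\,\mathrm Ee_t^2\}. \tag{10}
$$
Take $r=\delta_N^{1-b}=o(h)$. By (H4)–(H6), the first term in braces is of order $\pi(h)$, and the second is $O(\delta_N^{2b})=o(\pi(h))$. So there is $C>0$ such that $\mathrm EW_t\ge C\pi(h)$ for all large $N$ and all $t\le N$. Hence $\mu\ge CN\pi(h)\to\infty$.

*Conclusion.* By (9) and Chebyshev's inequality, $S/\mu\to1$ in probability and
$$
\|M\|/S=O_P(\mu^{-1/2})=O_P\big(\{N\pi(h)\}^{-1/2}\big).
$$
Since $\mathrm ED=O(N\delta_N^2)$, we also have $D/S=O_P(\delta_N^2/\pi(h))$. By (H6),
$$
\delta_N^2/\pi(h)=(\delta_N^{1-b})^2\cdot\delta_N^{2b}/\pi(h)=o(h^2).
$$
Thus, with probability tending to one, $S>0$ and $2\sqrt{D/S}\le h$. Now (8) gives (3), and (4) follows because $N^{a/(1+a)}\le N$. ∎

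### B.3 Proof of Proposition 2

By (10), $\mu\ge Np\ge12R/\alpha$. By (9) and the inequalities of Chebyshev and Markov, each of the events
$$
S<\mu/2,\qquad D>6N\Delta^2/\alpha,\qquad\|M\|^2>3R\sigma^2\mu/\alpha
$$
has probability at most $\alpha/3$. Outside their union, (8) gives the stated bound. ∎

## Appendix C. Extension to PDFs without a common lower bound

Suppose now that $c$ may depend on the PDF. Appendix B.2 applies word for word, provided that (6) holds for some constant $\sigma$ and all large $N$. Either of the following conditions suffices.

1. *The conditional variance is bounded:* $\mathrm E(\|\epsilon_t\|^2\mid f_t)\le\sigma^2$. Indeed, $\mathrm E(W_t^2\|\epsilon_t\|^2)\le\mathrm E(w_t\|\epsilon_t\|^2)\le\sigma^2\,\mathrm EW_t$.

2. *Uniformly in $t$,* $\mathrm E(W_t^2\|\widehat f_{t+1}\|^2)=O(\mathrm EW_t)$. Indeed, when $W_t>0$, (7) gives $\|\epsilon_t\|\le\|\widehat f_{t+1}\|+\|m(f)\|+h+e_t+e_{t+1}$. Hence $\mathrm E(W_t^2\|\epsilon_t\|^2)=O(\mathrm EW_t+\delta_N^2)$. This is $O(\mathrm EW_t)$, because $\delta_N^2=o(\pi(h))$ and the bound $\mathrm EW_t\ge C\pi(h)$ did not use (6).

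The second condition is the bound that FS use for all three parts of their variance term $Q_1$. Our proof therefore applies whenever that step of theirs is valid. They justify the step by the compact support of $K$, but the weight $W_t$ localises $\widehat f_t$ and not $\widehat f_{t+1}$. The next result shows that some such condition is needed when $c$ is not fixed.

**Proposition 3.** *If $c$ may depend on the PDF, there are a process with $\mathrm E\|f_t\|^2=1$, estimators $\widehat f_t$ and a target $f$ for which (1) and (H1)–(H7) hold but (4) fails.*

*Proof. The process.* On $I=[-1,1]$, let $g_\theta(u)\propto\exp(\theta\sqrt{3/2}\,u)$, so that $\theta\mapsto\operatorname{clr}(g_\theta)$ is a linear isometry. Let the $V_t$ be uniform on $(0,1)$ and the $s_t$ uniform on $\{-1,1\}$, all independent. Set
$$
\theta_t=s_tV_tV_{t-1}^{-1/3},\qquad f_t=g_{\theta_t},\qquad f=g_0.
$$
Then $\mathrm E\theta_t^2=1$, and (1) holds with $m\equiv g_0$. The process is stationary, $\rho(k)=0$ for $k\ge2$, and $\pi(h)=3h/4$ for $h\le1$. Generate the samples as $X_{t,i}=s_tY_{t,i}$, where, given all the $V$'s and signs, the $Y_{t,i}$ are independent with PDF $g_{|\theta_t|}$.

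*The estimators.* The mean $\psi(\theta)$ of $g_\theta$ is an odd increasing homeomorphism from $\mathbb R$ onto $(-1,1)$. Let $\widehat\theta_t$ be $\psi^{-1}(n^{-1}\sum_iX_{t,i})$ truncated to $[-T,T]$, and let $\widehat f_t=g_{\widehat\theta_t}$. As $n\to\infty$, the law of large numbers and dominated convergence give $\mathrm Ee_t^2\to\mathrm E(|\theta_t|-T)_+^2$. This limit tends to zero as $T\to\infty$, so we can choose $T_N$ and $n_N\to\infty$ with $\mathrm Ee_t^2\le N^{-8}$. Then (H1)–(H7) hold with
$$
K=1_{[0,1]},\qquad h=N^{-4/5},\qquad\delta_N=N^{-4},\qquad a=9,\qquad b=1/2.
$$

*The error.* By oddness, $\widehat\theta_t=s_t\eta_t$, where the sequence $\{\eta_t\}$ is independent of the signs. Moreover, $W_t=1\{|\eta_t|\le h\}$ and, when $S>0$,
$$
\|\widehat m_N(f)-m(f)\|=S^{-1}\Big|\sum_{t=1}^NW_t\,\eta_{t+1}s_{t+1}\Big|.
$$
Let $L=\max_{t\le N}W_t|\eta_{t+1}|$. Condition on $\{\eta_t\}$ and on every sign except that of a largest term. Since $\max(|x+L|,|x-L|)\ge L$ for all real $x$, the error is at least $L/S$ with conditional probability at least $1/2$.

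It remains to bound $L$ and $S$. By Markov's inequality, $\max_{t\le N+1}e_t\le h/2$ with probability tending to one, and we work on this event.

The events $\{|\theta_t|<h/2,\ V_{t+1}>1/2\}$, for $t=3,6,\dots$, are independent and have probability $3h/16$ each. As $Nh\to\infty$, one of them occurs for some $t\le N$ with probability tending to one. For that $t$, we have $W_t=1$ and $V_t<h/2$. Hence, for large $N$,
$$
L\ge\tfrac12(h/2)^{-1/3}-h/2\ge\tfrac12h^{-1/3}.
$$
Also, $S\le\#\{t\le N:|\theta_t|<2h\}$. This count has mean $3Nh/2$, so it is at most $6Nh$ with probability at least $3/4$.

Altogether, with probability at least $3/8-o(1)$, the error is at least $h^{-4/3}/(12N)=N^{1/15}/12$. But (4) would force it to tend to zero in probability. ∎
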